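# Endogenous Heteroskedasticity without a Control Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment changes the dispersion of an outcome as well as its mean, two-stage least squares can miss the average effect. The usual correction for a continuous treatment is a control function, which presumes a single unobservable in the first stage. This paper instead allows a linear first stage with a random intercept and a random slope. We show that two exogeneity conditions, on the mean and the variance of the error, globally identify both the average dose-response function and the skedastic function. No functional form, smoothness or completeness condition is needed, and the instrument may vary over an arbitrarily short interval. With several shocks in the outcome equation, we characterize exactly which part of the average response is identified. The only obstruction is a polynomial relation among the skedastic functions. We also bound the convergence rate of a minimum distance estimator.

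## 1 Introduction

This paper studies identification of average treatment effects when a continuous endogenous treatment also affects the scale of the outcome. Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2024), henceforth AGMM, show that such endogenous heteroskedasticity biases two-stage least squares (2SLS). They remove the bias with a control function (CF), a polynomial skedastic function and a polynomial selection term. The CF requires one residual to summarize selection into treatment. It generally fails when units differ both in their baseline treatment and in their response to the instrument.

We ask whether the average effect can be recovered with none of these three restrictions. The first stage is linear in the instrument, with an intercept and a slope that are random and arbitrarily related to the outcome error. Our main result, Theorem 1, is that the mean and the standard deviation of the potential outcomes are identified throughout the support of the treatment. Both may be arbitrary measurable functions, and any interval of instrument values suffices. To our knowledge, this is new even when the skedastic function is known to be constant.

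We then allow several outcome shocks, each with its own analytic skedastic function. Theorem 2 shows that the average response is identified exactly up to an explicit finite-dimensional space. That space is trivial if and only if the skedastic functions satisfy no linear relation with polynomial coefficients. Polynomial heterogeneity, which secures identification under a CF, is thus what prevents it here. Theorem 3 allows the skedastic functions and their number to be unknown.

The argument is short when the instrument ranges over the whole line, because weighting by its inverse density then removes the endogeneity. The difficulty is a short range, since nothing in the model is assumed smooth enough to extrapolate. We show that the *discrepancy* between two observationally equivalent structures is automatically quasi-analytic. They must therefore also agree at instrument values that are never observed. A quantitative version gives an estimator that converges faster than any power of $1/\log n$ (Theorem 4).

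Earlier work follows several routes. Chen and Khan (2014) and Abrevaya and Xu (2023) study endogenous heteroskedasticity with a binary treatment. The latter use mean and variance restrictions, as we do, and leave continuous treatments for future work. Heckman and Vytlacil (1998) restrict the instrument to have a homogeneous effect. Newey, Powell and Vella (1999), Florens, Heckman, Meghir and Vytlacil (2008), Imbens and Newey (2009), Torgovitsky (2015), Masten and Torgovitsky (2016), Newey and Stouli (2021) and Sunada (2026) rely on a control variable, which need not exist with several first-stage unobservables (Kasy, 2011). Newey and Powell (2003) and Chernozhukov and Hansen (2005) leave the first stage free but assume forms of completeness. Machado and Santos Silva (2019) parameterize location and scale.

The closest papers are Hoderlein, Holzmann and Meister (2017) and Masten (2018). They use our first stage with an outcome that is linear in the treatment. Together they show that the slope distribution is identified and the mean intercept is not. For means, this is one case of Theorem 2, whose negative part extends their constructions. Inverse density weighting is familiar from Lewbel (2007). Extrapolation in exogenous random coefficient models is studied by Gaillac and Gautier (2022), where no unknown function multiplies the object being extrapolated.

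Our results do not replace those of AGMM. We do not cover discrete treatments or first stages that are nonlinear in the instrument, and we do not provide root-$n$ inference.

Section 2 sets out the model, and Section 3 contains the identification results. Section 4 gives economic examples, Section 5 treats estimation, and Section 6 concludes. All proofs are in the Appendix.

## 2 A nonparametric model with endogenous heteroskedasticity

### 2.1 Model

We observe $(Y,D,Z)$, generated by
$$Y=m(D)+g(D)\varepsilon, \tag{1}$$
$$D=\Gamma_0+\Gamma_1Z. \tag{2}$$
The Borel functions $m$ and $g>0$ are unknown, and $\varepsilon$ and $\Gamma=(\Gamma_0,\Gamma_1)$ are unobserved. The average effect of moving the treatment from $d'$ to $d$ is $m(d)-m(d')$.

The leading example of AGMM has $m(d)=\alpha_1d$, $g(d)=1+\delta d$ and $\Gamma=(V,\pi_1+\gamma V)$ for a scalar $V$. Covariates can be included by conditioning on them, so they may enter $m$, $g$ and the law of the unobservables freely.

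**Assumption 1.** *Instrument:* $Z$ takes values in an open interval $I$, has a density $f$ that is positive on $I$, and is independent of $\Gamma$. There are constants $0<c<C$ with $c\le|\Gamma_1|\le C$ almost surely. The open set
$$\mathcal D=\{\gamma_0+\gamma_1z:\ \gamma\in\operatorname{supp}\Gamma,\ z\in I\}$$
is an interval.

The constants need not be known, the slope may take both signs, and the intercept may be unbounded. The set $\mathcal D$ is observable, being the union over $z\in I$ of the supports of $D$ given $Z=z$. We shift $Z$ so that $0\in I$, and write
$$\theta=(\theta_0,\theta_1)=(-\Gamma_0/\Gamma_1,\ 1/\Gamma_1),\qquad \zeta(d)=\theta_0+\theta_1d .$$
Thus $\zeta(d)$ is the instrument value at which a unit would choose $d$. For $d\in\mathcal D$, the event $\zeta(d)\in I$ has positive probability.

**Assumption 2.** *Exogeneity:* $E[\varepsilon]=0$, $E[\varepsilon^2]=1$, and $E[\varepsilon^j\mid\Gamma,Z]=E[\varepsilon^j\mid\Gamma]$ for $j=1,2$.

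**Assumption 3.** *Nondegeneracy:* $\operatorname{Var}[\varepsilon\mid\zeta(d)\in I]>0$ for every $d\in\mathcal D$.

The conditional restrictions in Assumption 2 hold if $Z$ is randomly assigned. Assumption 3 holds if $\varepsilon$ has no atoms.

A *structure* consists of $(m,g)$ and a law for $(\varepsilon,\Gamma,Z)$. Two structures are *equivalent* if they generate the same law of $(Y,D,Z)$. Objects belonging to a second structure carry a tilde.

### 2.2 Motivation: Failure of the existing approaches

Both of the following examples satisfy Assumptions 1–3.

**Example 1.** Let $(U_0,U_1)$ be uniform on the unit disc and independent of $Z\in(-1,1)$. Set $\Gamma=(U_0,2+U_1)$, $\varepsilon=2U_1$, $m(d)=\alpha_1d$ and $g(d)=1+\delta d$ with $|\delta|<1/4$. The 2SLS estimand is
$$\alpha_1+\delta\,\frac{E[\Gamma_1\varepsilon]}{E[\Gamma_1]}=\alpha_1+\frac\delta4 .$$
By rotational symmetry, $D=2Z+h(Z)V$ with $h(z)=(1+z^2)^{1/2}$ and $V$ independent of $Z$. The observed first stage therefore has exactly the form used by AGMM. However, $E[\varepsilon\mid D,Z]=2ZV/h(Z)$ is not a function of $V$, so the CF condition fails.

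**Example 2.** Let $\Gamma_0\sim U[0,1]$, $\Gamma_1\sim U[1,2]$, $\varepsilon\sim N(0,1)$ and $Z$ be independent. The fractional part of $D$ is uniform and independent of $(Z,\varepsilon)$. Hence $\tilde\varepsilon=\varepsilon/\sqrt2+\cos(2\pi D)$ has mean zero and unit variance, and is independent of $Z$. Moreover,
$$Y=\{m(D)-\sqrt2\,g(D)\cos(2\pi D)\}+\sqrt2\,g(D)\,\tilde\varepsilon .$$
Completeness fails, and independence between the error and the instrument alone identifies neither $m$ nor $g$.

## 3 A continuation approach

### 3.1 Unknown mean and skedastic functions

For a finite signed measure $\nu$ on the first-stage coefficients, let $R\nu$ be the measure on the $(d,z)$ plane that spreads each $\gamma$ along its line:
$$\int\phi\,\mathrm dR\nu=\iint\phi(\gamma_0+\gamma_1z,z)\,\mathrm dz\,\nu(\mathrm d\gamma).$$
It is defined for all real $z$, whether observed or not. Let $\nu_j(\cdot)=E[\varepsilon^j1\{\Gamma\in\cdot\}]$ for $j=0,1,2$. Assumptions 1 and 2 give $E[\varepsilon^j\phi(D,Z)]=\int\phi f\,\mathrm dR\nu_j$. A change of variables along each line gives
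$$\int\varphi(d)\chi(z)\,\mathrm dR\nu_j=\int\varphi(s)M_j^\chi(s)\,\mathrm ds,\qquad M_j^\chi(d)=E\big[\varepsilon^j|\theta_1|\chi(\zeta(d))\big]. \tag{3}$$
In particular, Lebesgue null sets of treatment values can be ignored.

**Example 3.** Suppose $I=\mathbb R$. With $\chi\equiv1$, the function $M_j^\chi$ equals the constant $e_j=E[\varepsilon^j|\theta_1|]$. If observations are weighted by $1/f(Z)$, the mean and variance of $Y$ given $D=d$ are therefore
$$m(d)+g(d)\,e_1/e_0\qquad\text{and}\qquad g(d)^2(e_0e_2-e_1^2)/e_0^2 .$$
Standardizing $Y$ by these recovers $\varepsilon$ up to a fixed affine map, which Assumption 2 pins down.

When $I$ is short, $\chi\equiv1$ is unavailable. Consider two equivalent structures, and put $a=(m-\tilde m)/\tilde g$ and $b=g/\tilde g$. Then $(\tilde\varepsilon,D,Z)$ in the second has the law of $(a(D)+b(D)\varepsilon,D,Z)$ in the first. Hence, on $\mathcal D\times I$,
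$$R\tilde\nu_0=R\nu_0,\qquad R\tilde\nu_1=aR\nu_0+bR\nu_1,\qquad R\tilde\nu_2=a^2R\nu_0+2abR\nu_1+b^2R\nu_2. \tag{4}$$
These identities are first read on sets where $a$ and $b$ are bounded. Our aim is to extend them to $\mathcal D\times\mathbb R$.

Call a sequence of smooth functions $(F_N)_{N\ge2}$ *tame* on an interval if, for some $A\ge2$,
$$|F_N^{(k)}|\le A\,k!\,(A\log N)^k\qquad\text{for all }N\ge2\text{ and }0\le k\le N. \tag{5}$$
A single function is tame if the constant sequence is. It is *locally tame* if it is tame on compact subintervals. This is the quasi-analytic class of Denjoy (1921), and it contains the real analytic functions.

**Lemma 1.** *If two equivalent structures satisfy Assumptions 1–3, then $a$ and $b$ agree almost everywhere on $\mathcal D$ with locally tame functions.*

**Lemma 2.** *Let $\mathcal D$ be an open interval. Let $S$ be a closed set of coefficients $\gamma$ such that $c\le|\gamma_1|\le C$ and $\gamma_0+\gamma_1z\in\mathcal D$ for all $z\in I$. Let $\mu_1,\dots,\mu_r$ be finite signed measures on $S$, and let $x_1,\dots,x_r$ be locally tame on $\mathcal D$. If $u=\sum_kx_k(d)R\mu_k$ vanishes on $\mathcal D\times I$, then it vanishes on $\mathcal D\times\mathbb R$.*

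The two lemmas reduce the general case to Example 3.

**Theorem 1.** *Under Assumptions 1–3, $m$ and $g$ are identified. That is, two equivalent structures satisfying these assumptions have $\tilde m=m$ and $\tilde g=g$ almost everywhere on $\mathcal D$.*

**Remark 1.** The result is global and involves no rank or genericity condition. It covers Examples 1 and 2. In the linear model $m(d)=\alpha_1d+\alpha_2$, it identifies $\alpha_1$ for every skedastic function.

**Remark 2.** Connectedness of $\mathcal D$ cannot be dropped. If $\mathcal D$ has two components, no unit moves between them, and a difference in the level of $m$ can be absorbed into $E[\varepsilon\mid\Gamma]$.

### 3.2 Several shocks

Equation (1) has a single shock. We now consider
$$Y=m(D)+g(D)'\varepsilon,\qquad g=(g_1,\dots,g_K)',\quad \varepsilon\in\mathbb R^K, \tag{6}$$
where $m$ is still an arbitrary Borel function. The outcome equation of Florens et al. (2008) is the case $g(d)=(1,d,\dots,d^p)'$.

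**Assumption 4.** The functions $g_1,\dots,g_K$ are real analytic and linearly independent on $\mathcal D$. All moments of $\Gamma_0$ are finite, $E\|\varepsilon\|^2<\infty$, $E[\varepsilon]=0$, and $E[\varepsilon\mid\Gamma,Z]=E[\varepsilon\mid\Gamma]$.

A *polynomial relation* is a vector of polynomials $p(d)=p_0+p_1d+\dots+p_qd^q$, with $p_l\in\mathbb R^K$ and $p_q\ne0$, such that $p(d)'g(d)=0$ on $\mathcal D$. Let $\mathcal L$ consist of zero and the leading vectors $p_q$ of all such relations. It is a linear space, since two relations can be brought to the same degree by multiplying one by a power of $d$. Define
$$\mathcal N=\{\ell'g:\ \ell\in\mathcal L\}.$$

**Theorem 2.** *Consider (2) and (6) under Assumptions 1 and 4, with $g$ known.*

*(i) Two equivalent structures satisfy $m-\tilde m\in\mathcal N$, up to a null set of $\mathcal D$.*

*(ii) Suppose that $Z$ is independent of $(\varepsilon,\Gamma)$, and that the law of $(\varepsilon,\Gamma)$ is bounded below by a positive multiple of Lebesgue measure on some ball. Then, for every $v\in\mathcal N$ and all small $|t|$, there is an equivalent structure with $\tilde m=m+tv$. It has the same law of $\Gamma$, and its unobservables are also independent of $Z$.*

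Hence $m$ is identified throughout the model if and only if there is no polynomial relation. All average effects are identified if and only if $\mathcal N$ contains only constants. Neither full independence nor an unbounded instrument changes these conclusions.

**Example 4.** The table gives some cases, with $\mathcal D\subset(0,\infty)$ where needed.

| $g(d)'$ | $\mathcal N$ | Average effects identified |
|---|---|---|
| any single function | $\{0\}$ | yes |
| $(1,\log d)$ | $\{0\}$ | yes |
| $(1,d)$ | constants | yes |
| $(1,d,d^\lambda)$, $\lambda$ not an integer | constants | yes |
| $(1,d,\dots,d^p)$, $p\ge2$ | polynomials of degree below $p$ | no |

The relation $d\cdot d^k-1\cdot d^{k+1}=0$ puts $d^k$ in $\mathcal N$. The highest power cannot enter a leading vector, because nothing could cancel it. The functions $\log d$ and $d^\lambda$ enter no relation, because they are not rational. In the last row, $\alpha_1$ is unidentified even if $m$ is known to be linear. One should expect identification in the fourth row to be weak when $\lambda$ is near 2.

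To allow $g$ to be unknown, define the polynomials
$$P_j(d)=E[|\theta_1|\zeta(d)^j],\qquad Q_j(d)=E[\varepsilon|\theta_1|\zeta(d)^j],\qquad C_j=Q_j-Q_0P_j/P_0 .$$
Each has degree at most $j$. Up to scale, $C_j(d)$ is a weighted covariance between $\varepsilon$ and $\zeta(d)^j$.

**Assumption 5.** *Rank:* For every complex $d$, the vectors $C_j(d)$, $j\ge1$, span $\mathbb C^K$. So do the vectors $\lim_{d\to\infty}d^{-j}C_j(d)$.

**Theorem 3.** *Consider all structures (2), (6) that satisfy Assumptions 1 and 4 and have no polynomial relation, with $K$ and $g$ unknown. Within this class, $m$ is identified at every structure that satisfies Assumption 5.*

**Remark 3.** Assumption 5 holds unless the coefficients of $C_1,\dots,C_{K+1}$ lie in a proper algebraic set. Loss of rank at some point of the projective line is an algebraic condition on those coefficients. It does not occur for the $K\times(K+1)$ matrix whose $j$th column has $1$ in row $j$, $d^j$ in row $j-1$, and zeros elsewhere. Similar conditions are used in blind identification of linear channels (Abed-Meraim, Loubaton and Moulines, 1997).

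## 4 Illustrative examples

We add first-stage heterogeneity to the two economic models discussed by AGMM, and maintain the support and moment conditions above.

### 4.1 Schooling with heterogeneous costs

Let earnings be $\alpha_2+\alpha_1d+\phi d^2/2+\varepsilon_0+\varepsilon_1d$. Let the cost of schooling be $(k_0+k_1Z)d+k_2d^2/2$, where $(k_0,k_1,k_2)$ varies across people and $k_2>\phi$. Optimal schooling is
$$D=\frac{\alpha_1+\varepsilon_1-k_0-k_1Z}{k_2-\phi},$$
which has the form (2). People's schooling ranks generally change with $Z$, so the usual CF is unavailable. Theorem 2 nevertheless identifies all average returns.

If earnings also contain a term $\varepsilon_2d^2$, the first stage remains linear. The average curvature is still identified, but $\alpha_1$ is not.

### 4.2 Production with unobserved input prices

Let log output be $Y=\alpha_2+(\alpha_1+\varepsilon)D$, where $D$ is log labor. Suppose the log ratio of price to wage is $Z+\omega$, and only $Z$ is observed. Profit maximization gives
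$$D=\frac{\alpha_2+\log(\alpha_1+\varepsilon)+\omega+Z}{1-\alpha_1-\varepsilon}.$$
The first stage has two unobservables. If $D>0$ and the elasticities are bounded away from one, Theorem 1 identifies the average production function without using the Cobb–Douglas form of the outcome equation.

## 5 Estimation

We return to model (1)–(2).

**Assumption 6.** The sample $(Y_i,D_i,Z_i)_{i=1}^n$ is i.i.d., $I$ is bounded, $f$ is Lipschitz on $I$, and $E[\varepsilon^4]<\infty$. For a known $L$, we have $|\Gamma_0|\le L$ and $1/L\le\Gamma_1\le L$. The functions $m$ and $g$ are $L$-Lipschitz and bounded by $L$ on $\mathbb R$,and $g\ge1/L$.

A *candidate* $s$ consists of functions $\tilde m,\tilde g$ and a law for $(\tilde\varepsilon,\tilde\Gamma)$ that obey the bounds involving $L$, with $E\tilde\varepsilon=0$ and $E\tilde\varepsilon^2=1$. Write $\tilde D_z=\tilde\Gamma_0+\tilde\Gamma_1z$ and
$$H_{s,j,\phi}(z)=E\big[\{\tilde m(\tilde D_z)+\tilde g(\tilde D_z)\tilde\varepsilon\}^j\phi(\tilde D_z,z)\big].$$
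Let $\|\phi\|$ be the supremum norm plus the Lipschitz constant. The estimator $(\hat m,\hat g)$ comes from any candidate that minimizes, to within $1/n$,
$$\mathcal Q_n(s)=\max_{j=0,1,2}\ \sup_{\|\phi\|\le1}\Big|\frac1n\sum_{i=1}^n\big\{Y_i^j\phi(D_i,Z_i)-H_{s,j,\phi}(Z_i)\big\}\Big| .$$

**Theorem 4.** *Under Assumptions 1–3 and 6, for every compact interval $J\subset\mathcal D$ there is $\kappa>0$ such that*
$$\sup_{d\in J}\big\{|\hat m(d)-m(d)|+|\hat g(d)-g(d)|\big\}=O_p\big(\exp\{-(\log n)^\kappa\}\big).$$

**Remark 4.** This bound vanishes faster than the powers of $1/\log n$ that are optimal in severely ill-posed instrumental variable regression with finitely smooth functions (Chen and Reiss, 2011). It is not a polynomial rate, $\kappa$ may be small when $I$ is short, and we do not claim optimality. We also do not address computation of the minimizer.

## 6 Conclusion

With a linear first stage, endogenous heteroskedasticity can be handled without a control function. Mean and variance restrictions identify the location-scale model nonparametrically from any interval of instrument values. With several shocks, polynomial relations among the skedastic functions determine exactly what is lost. Optimal rates, inference, and first-stage slopes that approach zero remain open.

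## Appendix

### A.1 Tame sequences

The cutoffs below are a variant of Ehrenpreis's, and the proof of Lemma 2 follows the pattern of Holmgren's uniqueness theorem; see Hörmander (1990). The role of Denjoy's class in problems involving division goes back to Rudin (1962). We prove what we use.

Sums of tame sequences are tame. So are their integrals over a parameter against a finite measure, if the constant in (5) is uniform.

**Lemma A.1.**

*(i) Suppose the components of $F_N$ are tame, $F_N$ takes values in a fixed compact set, and $\Phi$ is real analytic near that set. Then $\Phi\circ F_N$ is tame.*

*(ii) If $F_N$ is tame and $|G^{(k)}|\le k!B^k$ for all $k\ge1$, then $F_N\circ G$ is tame.*

*(iii) For each $\eta>0$ there are smooth probability densities $\rho_N$, supported in $[-\eta,\eta]$, such that $\chi*\rho_N$ is tame on $\mathbb R$ for every bounded measurable $\chi$.*

*In (i) and (ii), the resulting constant depends only on the original constant, and on $\Phi$ and the compact set, or on $B$.*

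*Proof.* To compute derivatives of order at most $N$ at a point, we may replace each tame function by its Taylor polynomial $P$ of degree $N$. By (5), $|P(w)-P(0)|\le2Ar$ for complex $w$ with $|w|\le r/(A\log N)$, where $r\le1/2$.

For (i), choose $r$ so that $\Phi$ is holomorphic and bounded within distance $2Ar$ of the compact set in each coordinate. Cauchy's inequalities give (5).

For (ii), the Taylor polynomial of $G$ moves by at most $1/(2A\log N)$ on the disc $|w|\le1/(4AB\log N)$. The composition is bounded by $2A$ there, and Cauchy's inequalities apply again.

For (iii), fix a smooth density $\rho$ supported in $[-1,1]$, and let $h_N=\sum_{l\le N}1/l\le3\log N$. Let $\rho_N$ be the convolution of $N$ copies of $\rho$ with scales $\eta/(lh_N)$, $l=1,\dots,N$. These scales sum to $\eta$. Placing one derivative on each of the first $k$ factors gives
$$\|\rho_N^{(k)}\|_1\le k!\,(\|\rho'\|_1h_N/\eta)^k. \qquad\square$$

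**Lemma A.2.** *Given $A$ and $0<t_0<T$, there are $\kappa,\epsilon_0>0$ such that the following holds for $0<\epsilon<\epsilon_0$. Suppose $|U|\le\epsilon$ on $[0,t_0]$. Suppose also that, for each $2\le N\le\log(1/\epsilon)$, some $U_N$ satisfies (5) and $|U-U_N|\le\epsilon$ on $[0,T]$. Then*
$$\sup_{[0,T]}|U|\le\exp\{-(\log(1/\epsilon))^\kappa\}.$$
*In particular, a tame function that vanishes on $[0,t_0]$ vanishes on $[0,T]$.*

*Proof.* Suppose $|U|\le e^{-4N}$ on $[0,t]$, where $t\ge t_0$ and $\epsilon\le e^{-4N}$. Put $\ell=(2e^2A^2\log N)^{-1}$, and suppose $\ell\le t_0$.

Interpolate $U_N$ at the nodes $t-i\ell/N$, $i=0,\dots,N-1$. On $[t,t+\ell]\cap[0,T]$, the remainder is at most $(2\ell A^2\log N)^N=e^{-2N}$. The absolute values of the Lagrange polynomials there sum to at most
$$\sum_{i=0}^{N-1}\frac{(2N)^{N-1}}{i!\,(N-1-i)!}=\frac{(4N)^{N-1}}{(N-1)!}\le\frac{(4e)^N}{4}.$$
Thus, on that interval,
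$$|U|\le e^{-4N}+\tfrac12(4e^{-3})^N+e^{-2N}\le e^{-N}.$$

Let $i_1$ be the largest integer with $4^{i_1+1}\le\log(1/\epsilon)$, and let $i_0=\lceil2\kappa i_1\rceil$. Apply the preceding step successively with $N=4^i$, for $i=i_1,i_1-1,\dots,i_0$. Step $i$ advances by $\beta/i$, where $\beta=(2e^2A^2\log4)^{-1}$. This is at most $t_0$ when $\epsilon$ is small.

As $\epsilon\to0$, the total advance tends to $\beta\log(1/(2\kappa))$, which exceeds $T$ for small $\kappa$. The final bound is $\exp(-4^{i_0})$, which implies the claim. The last assertion follows by letting $\epsilon\to0$. $\square$

### A.2 Proof of Lemma 1

Fix a compact interval $J\subset\mathcal D$. For bounded $\chi\ge0$, let $w=|\theta_1|\chi(\zeta(d))$. With a star denoting an independent copy,
$$W^\chi:=M_0^\chi M_2^\chi-(M_1^\chi)^2=\tfrac12E[(\varepsilon-\varepsilon^*)^2ww^*].$$

Let $\chi$ increase to $1_I$ through continuous functions with compact support in $I$. The sets $\{W^\chi>0\}$ are open and increasing, and they cover $\mathcal D$ by Assumption 3. Hence one such $\chi$ makes $W^\chi$, $\tilde W^\chi$ and $M_0^\chi$ positive on $J$.

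Put $\chi_N=\chi*\rho_N$. For small $\eta$, every $\chi_N$ is supported in $I$ and is uniformly close to $\chi$. Then $W^{\chi_N}$, $\tilde W^{\chi_N}$ and $M_0^{\chi_N}$ are bounded away from zero on $J$, uniformly in $N$. The sequences $M_j^{\chi_N}$ and $\tilde M_j^{\chi_N}$ are tame, because $\theta_1$ and $\tilde\theta_1$ are bounded.

Integrate (4) against $\varphi(d)\chi_N(z)$, for bounded $\varphi$ supported in a subset of $J$ where $a$ and $b$ are bounded. Dropping the superscript, (3) gives, almost everywhere on $J$,
$$\tilde M_0=M_0,\qquad\tilde M_1=aM_0+bM_1,\qquad\tilde M_2=a^2M_0+2abM_1+b^2M_2. \tag{A.1}$$
It follows that $\tilde W=b^2W$. Since $b>0$, almost everywhere
$$b=b_N:=(\tilde W/W)^{1/2},\qquad a=a_N:=(\tilde M_1-b_NM_1)/M_0. \tag{A.2}$$

By Lemma A.1(i), $(a_N)$ and $(b_N)$ are tame. The terms of each sequence are continuous and agree almost everywhere, so they do not depend on $N$. $\square$

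### A.3 Proof of Lemma 2

By symmetry, it suffices to treat $z>0$. Choose $\eta$ with $[-3\eta,3\eta]\subset I$. For $\gamma\in S$, the intercept $\gamma_0$ lies at least $c\eta$ from each finite endpoint of $\mathcal D=(\underline d,\bar d)$. Define
$$\psi(d)=\lambda\Big\{(1+d^2)^{1/2}+\frac1{d-\underline d}+\frac1{\bar d-d}\Big\},\qquad F(d,z)=z+\psi(d),$$
omitting the term for an infinite endpoint. The function $\psi$ is positive and analytic on $\mathcal D$, and has compact sublevel sets.

Follow a line $d=\gamma_0+\gamma_1z$, $z\ge0$, while it remains in $\mathcal D$. An endpoint term of $\psi$ decreases only if the line moves away from that endpoint. In that case the distance is at least $c\eta$. Hence
$$\gamma_1\psi'(d)\ge-\lambda C\{1+(c\eta)^{-2}\}\ge-1/2$$
for small $\lambda>0$. Along the line, $F$ therefore increases from $\psi(\gamma_0)$ to infinity, with derivative at least $1/2$. Let $(d_\gamma(t),z_\gamma(t))$ be the point where $F=t$.

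Let $\chi_N=1_{[2\eta,\infty)}*\rho_N$. It equals zero for $z\le\eta$ and one for $z\ge3\eta$. For a polynomial $p$, define
$$U_N(t)=\sum_k\int\chi_N(z_\gamma(t))\,p(d_\gamma(t))\,x_k(d_\gamma(t))\,z_\gamma'(t)\,\mu_k(\mathrm d\gamma).$$
The integrand is set to zero for $t<\psi(\gamma_0)$. This extension is smooth, since the integrand already vanishes near $\psi(\gamma_0)$.

Fix $T>\eta$. The pairs $(\gamma,z)\in S\times[0,\infty)$ with $\gamma_0+\gamma_1z\in\mathcal D$ and $F\le T$ form a compact set. The analytic inverse function theorem gives $|z_\gamma^{(k)}(t)|\le k!B^k$ for $k\ge1$, uniformly on that set. By Lemma A.1, $(U_N)$ is tame on $[0,T]$.

For continuous $\varphi$ with compact support, a change of variables gives
$$\int\varphi(t)U_N(t)\,\mathrm dt=\int\varphi(F)\,p(d)\,\chi_N(z)\,\mathrm du=\int_{z>0}\varphi(F)\,p(d)\,\mathrm du .$$
The last equality holds because $u$ vanishes on $\mathcal D\times I$. Thus $U_N$ does not depend on $N$, and is a single tame function. It vanishes for $t\le\eta$, since $z_\gamma(t)\le t$. By Lemma A.2, and because $T$ is arbitrary, it vanishes identically.

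The last integral is therefore zero for every $\varphi$ and $p$. The map $(d,z)\mapsto(d,F)$ is a change of coordinates, and $\{z\ge0,\ F\le T\}$ is compact. The Stone–Weierstrass theorem now gives $u=0$ on $z>0$. $\square$

### A.4 Proof of Theorem 1

Take the versions of $a$ and $b$ given by Lemma 1. Apply Lemma 2 to each identity in (4), with $S=\operatorname{supp}\Gamma\cup\operatorname{supp}\tilde\Gamma$. The identities then hold on $\mathcal D\times\mathbb R$.

For compact $J$, the measures $R\nu_j$ have finite variation on $J\times\mathbb R$, by (3). We may therefore take $\chi\equiv1$. This gives (A.1) and (A.2) with the constants $e_j,\tilde e_j$ in place of $M_j,\tilde M_j$.

Since $\varepsilon$ is nondegenerate, $e_0e_2-e_1^2>0$. Hence $a$ and $b$ are constant. The conditions $E\tilde\varepsilon=0$ and $E\tilde\varepsilon^2=1$ give $a=0$ and $b=1$. $\square$

### A.5 Proof of Theorem 2

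We first derive an identity that allows $\tilde g\ne g$. Write $\Delta=m-\tilde m$. The objects $\nu_1$ and $M_1^\chi$ are now vector valued. Equivalence implies
$$\Delta R\nu_0+g'R\nu_1-\tilde g'R\tilde\nu_1=0\qquad\text{on }\mathcal D\times I .$$
As in Section A.2, choose $\chi_N$ so that $M_0$ is bounded away from zero on a given compact interval. This uses only $P[\zeta(d)\in I]>0$. Then $\Delta=(\tilde g'\tilde M_1-g'M_1)/M_0$ almost everywhere for every $N$, so $\Delta$ has a locally tame version.

Lemma 2 extends the identity to all $z$. We integrate it against $\varphi(d)z^j$, which is permitted by Assumption 4 and the Cauchy–Schwarz inequality. This gives
$$\Delta P_j+g'Q_j=\tilde g'\tilde Q_j\quad\text{on }\mathcal D,\qquad j=0,1,2,\dots \tag{A.3}$$

*Part (i).* Let $\tilde g=g$. The case $j=0$ shows that $\Delta=\ell'g$ for a constant vector $\ell$. Hence $\ell P_j+Q_j-\tilde Q_j$ is either zero or a polynomial relation of degree at most $j$. Its coefficient on $d^j$ therefore lies in $\mathcal L$:
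$$E[(\ell+\varepsilon)|\theta_1|\theta_1^j]-E[\tilde\varepsilon|\tilde\theta_1|\tilde\theta_1^j]\in\mathcal L .$$
Both $\theta_1$ and $\tilde\theta_1$ lie in a compact set that excludes zero. On that set, $1/|t|$ is a uniform limit of polynomials. Taking linear combinations and limits gives $\ell=E[\ell+\varepsilon]-E[\tilde\varepsilon]\in\mathcal L$.

*Part (ii).* Let $v=p_q'g$ for a relation $p$. Use coordinates $(\theta,x)$, where $x$ denotes the value of $\varepsilon$. Define the differential operator
$$\Lambda=\sum_{l=0}^q(p_l'\nabla_x)\,\partial_{\theta_0}^{\,q-l}\,\partial_{\theta_1}^{\,l}.$$
For every smooth $\Phi$ on $\mathbb R^2$ and every $d\in\mathcal D$,
$$\Lambda\big[\Phi(\theta_0+\theta_1d,\ g(d)'x)\big]=\{p(d)'g(d)\}\,\partial_1^q\partial_2\Phi=0. \tag{A.4}$$

Let $\omega\ge0$ be a nonzero smooth function with compact support in the image of the given ball. Add the signed density $\tau|\theta_1|^{-1}\Lambda^*\omega$ to the law of $(\theta,\varepsilon)$, where $\Lambda^*$ is the formal adjoint. Keep $Z$ independent. For small $|\tau|$ the resulting measure is nonnegative. The expectation of a smooth function $G$ changes by
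$$\tau\int\omega\,\Lambda\big[G/|\theta_1|\big].$$
This is zero if $G$ depends only on $\theta$. The total mass and the law of $\Gamma$ are thus unchanged.

By the change of variables in (3), the law of $(D,Z,g(D)'\varepsilon)$ is determined by $f$ and the quantities $E[|\theta_1|\Phi(\zeta(d),g(d)'\varepsilon)]$. These are unchanged by (A.4), and so is the law of the observables.

Finally, $E[\varepsilon]$ becomes
$$\tau\,p_q\int\omega\,\partial_{\theta_1}^{\,q}|\theta_1|^{-1}.$$
The integral is nonzero, because $\theta_1$ has constant sign on the ball. Recentering $\varepsilon$ therefore replaces $m$ by $m+tv$, where $t$ is a fixed nonzero multiple of $\tau$. $\square$

### A.6 Proof of Theorem 3

Use the case $j=0$ of (A.3) to eliminate $\Delta$. This gives $g'C_j=\tilde g'B_j$, where $B_j=\tilde Q_j-\tilde Q_0P_j/P_0$ has degree at most $j$.

By Assumption 5, some $K$ of the vectors $C_j$ form a matrix $\mathbf C$ whose determinant is not identically zero. Let $\mathbf B$ collect the corresponding $B_j$. Then $g'=\tilde g'T$, where $T=\mathbf B\mathbf C^{-1}$ is a matrix of rational functions.

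It follows that $\tilde g'(TC_j-B_j)=0$ for all $j$. Since $\tilde g$ has no polynomial relation, clearing denominators gives $TC_j=B_j$ for all $j$. Thus $T=\mathbf B\mathbf C^{-1}$ for every admissible choice of columns.

At each complex $d$, some choice makes $\mathbf C(d)$ invertible, so $T$ has no finite pole. Dividing column $j$ by $d^j$ shows in the same way that $T$ is bounded at infinity. Hence $T$ is constant.

The first structure can therefore be written with skedastic vector $\tilde g$ and shocks $T\varepsilon$. Theorem 2(i) gives $m=\tilde m$. $\square$

### A.7 Proof of Theorem 4

*Step 1: Sampling error.* Partition the bounded support of $(D,Z)$ into $O(h^{-2})$ squares of side $h$. Replacing $\phi$ by a constant on each square costs $O_p(h)$. By the Cauchy–Schwarz inequality, the absolute sampling errors of the moments of $Y^j$ on the squares have expected sum $O(h^{-1}n^{-1/2})$.

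The functions $H_{s,j,\phi}$ are uniformly bounded and Lipschitz, so the same argument applies to them. With $h=n^{-1/4}$, the criterion $\mathcal Q_n$ is uniformly within $O_p(n^{-1/4})$ of its population version $\mathcal Q$. The true structure defines a candidate with $\mathcal Q=0$, so the estimator has $\mathcal Q=O_p(n^{-1/4})$.

It remains to bound the error of a candidate with $\mathcal Q(s)\le\delta$, for small $\delta$. All bounds below are uniform over candidates. Put $\epsilon=\delta^{1/4}$, and enlarge $J$ within $\mathcal D$ so that it contains the support of $\Gamma_0$.

*Step 2: Approximate regularity.* The functions $a$ and $b$ are bounded and Lipschitz, with $b\ge L^{-2}$. Let $u_0,u_1,u_2$ be the right sides minus the left sides in (4).

The powers of $(y-\tilde m(d))/\tilde g(d)$ are polynomials in $y$ with bounded Lipschitz coefficients. Also, $1/f$ is Lipschitz on compact subintervals of $I$. Consequently
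$$\Big|\int\phi\,\mathrm du_j\Big|=O(\delta\|\phi\|) \tag{A.5}$$
for $\phi$ that vanishes unless $z$ lies in a fixed compact subinterval of $I$.

Choose $\chi_N$ as in Section A.2 for the true structure. Apply (A.5) to $\chi_N(z)$ times a triangular kernel in $d$ with bandwidth $h=\delta^{1/3}$. Both sides of (A.1) have Lipschitz constants $O(\log N)$. Hence (A.1) holds uniformly on $J$ up to
$$O\{(\delta h^{-2}+h)\log N\}=o(\epsilon),\qquad 2\le N\le\log(1/\epsilon).$$
In particular, $\tilde W=b^2W+o(\epsilon)$ is bounded away from zero. For these $N$, the functions $a_N,b_N$ defined in (A.2) satisfy (5) with a fixed constant. They lie within $o(\epsilon)$ of $a,b$ on $J$.

*Step 3: Continuation.* Fix $d_0\in J$. For $t\in[0,1]$, put
$$w_t=1-t+t\Gamma_1,\qquad D(t)=\frac{(1-t)\Gamma_0+t\Gamma_1d_0}{w_t}\in J,$$
$$U_j(t)=E\Big[\frac{\{a(D(t))+b(D(t))\varepsilon\}^j}{w_t}\Big]-E\Big[\frac{\tilde\varepsilon^j}{\tilde w_t}\Big].$$
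The image of $u_j$ under $(d,z)\mapsto(1-t)z+t(d-d_0)$ has a uniformly Lipschitz density, whose value at zero is $U_j(t)$.

For $t$ below a fixed small $t_0$, every line of either structure reaches values of this map near zero only when $z$ is in a small neighborhood of zero. Apply (A.5) to a kernel of bandwidth $\delta^{1/3}$ in this variable, times a fixed cutoff in $z$. This gives $|U_j|\le\epsilon$ on $[0,t_0]$.

Replacing $(a,b)$ by $(a_N,b_N)$ changes $U_j$ by at most $\epsilon$. By Lemma A.1, the resulting function satisfies (5) on $[0,1]$. Lemma A.2 therefore yields
$$|U_j(1)|\le r:=\exp\{-(\log(1/\epsilon))^\kappa\}.$$

*Step 4: Conclusion.* At $t=1$ we have $D(1)=d_0$ and $w_1=\Gamma_1$. So (A.1) holds up to $r$ throughout $J$, with the constants $e_j,\tilde e_j$. Since $e_0e_2>e_1^2$ and $b\ge L^{-2}$, the functions $a$ and $b$ are within $O(r)$ of constants on $J$.

The bounds on $U_1(0)$ and $U_2(0)$ show that these constants are within $O(r)$ of $0$ and $1$. Finally, $m-\tilde m=a\tilde g$ and $g-\tilde g=(b-1)\tilde g$. Combining this with Step 1, and reducing $\kappa$, proves the theorem. $\square$
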